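# Implicit Regularization for Multiple Measurement Vectors: A Short Proof of the Trajectory Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly sparse signals can be estimated from multiple measurement vectors (MMV) by applying gradient descent to an overparameterized least-squares loss. Jayalal and Kalyani showed that, from a small balanced initialization, the corresponding gradient flow stays close to a row-sparse trajectory for an explicit length of time. Their proof combines a conservation law with a three-part Lyapunov analysis. We derive the guarantee from one scalar inequality for the largest parameter. The argument keeps their initialization threshold and their reference trajectories, covers a strictly longer time interval, and makes no use of balancedness. We also show that the restriction on time cannot be removed in general, although a low-rank version of the guarantee holds for all time when there is no noise.

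## 1. Introduction

Many problems in signal processing call for the recovery of several signals that are sparse on a common support. In the MMV formulation, the signals are the columns of a matrix with few nonzero rows, observed through a single sensing matrix. Standard methods such as M-FOCUSS (Cotter et al., 2005) promote this structure explicitly and have parameters that must be tuned to the data.

Implicit regularization (IR) leaves this task to the optimization dynamics. The IR-MMV method of Jayalal and Kalyani (2025) writes the $i$-th row of the estimate as $g_i^2\mathbf V_{i:}$ and minimizes the unpenalized loss over $(\mathbf g,\mathbf V)$. Their main result, Theorem 5.6, states that the estimated trajectory remains within a prescribed distance of a reference trajectory of rank at most $K$.

Their proof follows the distance between the parameters of the two trajectories. It uses balancedness to bound two energies, derives a third differential inequality for the cross term, and converts the parameter distance into a signal distance. Further lemmas show that the reference remains sparse. We observe that the two trajectories need never be compared, because on the relevant interval each is within half the prescribed distance of zero. Moreover, once $\mathbf g$ is divided by $\sqrt2$, both factors obey the same speed bound. Their maximum can therefore be controlled without any conservation law.

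This paper makes three contributions: (1) we prove the theorem from a single elementary lemma, on a longer time interval; (2) we show by examples that a restriction on time is necessary and that the leading term of ours is sharp; and (3) we give a low-rank approximation valid at all times for noiseless data. The complete proof of (1) is Appendix B, which relies only on the gradient computation in Appendix A. It is independent of (2) and (3).

## 2. Related Works

Our result draws on work about structured sparsity and about gradient flow near the origin.

**Implicit Regularization for Structured Sparsity:** Vaškevičius et al. (2019) established sparse recovery guarantees for gradient descent under a Hadamard parameterization. Li et al. (2023) studied group sparsity by writing each group as a squared scalar times a vector, which is the present parameterization when the groups are rows. They proved its balancedness law and, for gradient flow, a recovery guarantee under orthogonal design. The closest work is Jayalal and Kalyani (2025), whose proof is the only one of their theorem known to us. We retain their reference trajectory, their use of the decreasing loss to bound the residual, and the reciprocal-in-time form of their energy bounds.

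**Analysis Techniques near the Origin:** Slow escape from a small initialization is a known feature of homogeneous models. Razin et al. (2021) note it for balanced tensor factorizations. For degree of homogeneity $p>2$ and initialization scale $\delta$, Kumar and Haupt (2025, Theorem 1) show that the weights remain $O(\delta)$ for a time of order $\delta^{2-p}$. This is the phenomenon we use, but their statement does not supply the explicit constants needed here. Our integration step is the classical argument of Bihari (1956), which we carry out in full. Proposition 5.5 combines two familiar devices: splitting the iterate along the signal subspace, as in Li et al. (2018), and completing the square in an energy estimate.

## 3. Preliminaries

We first fix notation and define the quantity that the proof tracks.

**Notations:** Matrices and vectors are set in bold, and $[N]=\{1,\dots,N\}$. The $i$-th row and column of $\mathbf Z$ are $\mathbf Z_{i:}$ and $\mathbf Z_{:i}$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for either inner product. A dot denotes a time derivative. The sensing matrix $\mathbf A\in\mathbb R^{M\times N}$ has columns of unit norm. No assumption on its coherence is needed.

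**Definition 3.1 (Size).** The size of $(\mathbf g,\mathbf V)\in\mathbb R^N\times\mathbb R^{N\times L}$ is

$$
u=\max_{i\in[N]}\ \max\Big\{\frac{|g_i|}{\sqrt2},\ \|\mathbf V_{i:}\|_2\Big\}.
$$

## 4. IR-MMV and Its Guarantee

The observations are $\mathbf Y=\mathbf A\mathbf X^\star+\mathbf W$, where $\mathbf X^\star\in\mathbb R^{N\times L}$ has at most $K$ nonzero rows and $\mathbf W$ is arbitrary noise. The estimate and the loss are

$$
\mathbf X=\operatorname{diag}(\mathbf g)^2\,\mathbf V,\qquad \mathcal L(\mathbf g,\mathbf V)=\|\mathbf Y-\mathbf A\mathbf X\|_F^2 .
$$

With $\boldsymbol\Lambda=\mathbf A^\top(\mathbf Y-\mathbf A\mathbf X)$, the gradient flow of $\mathcal L$ is

$$
\dot g_i=4g_i\langle\boldsymbol\Lambda_{i:},\mathbf V_{i:}\rangle,\qquad \dot{\mathbf V}_{i:}=2g_i^2\,\boldsymbol\Lambda_{i:}. \tag{1}
$$

Solutions exist for all $t\ge0$, and the loss is nonincreasing along them (Appendix A).

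The guarantee concerns two solutions of (1). Given $\alpha_V>0$, put $a=\sqrt L\,\alpha_V$. The *estimated trajectory* $\mathbf X(t)$ starts from

$$
g_i(0)=\sqrt{2L}\,\alpha_V,\qquad V_{ij}(0)=\alpha_V. \tag{2}
$$

Given any set $\mathcal S_K\subseteq[N]$ of $K$ indices and any $0<\rho\le a^3$, the *reference trajectory* $\tilde{\mathbf X}(t)$ starts from

$$
\tilde g_i(0)=\sqrt2\,\rho^{1/3},\qquad \tilde V_{ij}(0)=\frac{\rho^{1/3}}{\sqrt L}\qquad(i\in\mathcal S_K), \tag{3}
$$

with all other entries zero. Both initializations have size at most $a$.

Theorem 5.6 of Jayalal and Kalyani (2025) asserts that, if $\epsilon_{\rm app}\in(0,1)$ and

$$
\alpha_V\le\frac{\epsilon_{\rm app}}{4D^2\sqrt{2NL(2L+1)}}, \tag{4}
$$

then $\mathbf X(t)$ is within $\epsilon_{\rm app}$ of a trajectory of rank at most $K$ for all $t\in[0,T]$. Their proof takes this trajectory to be $\tilde{\mathbf X}(t)$.

The quantities $D$ and $T$ are specified outside their statement. The constant $D$ comes from their Lemma 5.5, where it bounds $|g_i|$, $|\tilde g_i|$, $\|\mathbf V_{i:}\|_2$ and $\|\tilde{\mathbf V}_{i:}\|_2$ on $[0,T]$. The admissible times are derived at the end of their Appendix C.2. In our notation, they are

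$$
T<T_{\rm JK}:=\frac{1}{4\big(\|\mathbf Y\|_F+Na^3\max\{2,\sqrt K\}\big)}\left(\frac1a-\frac{4D^2\sqrt{2N(2L+1)}}{\epsilon_{\rm app}}\right). \tag{5}
$$

Some such restriction must be read as part of the theorem: Proposition 5.4 shows that the statement is false for unrestricted $T$.

## 5. Theoretical Analysis

Our only lemma limits how fast the size can grow, whatever the initial signs, directions or imbalance.

**Lemma 5.1 (Growth of the size).** *Consider a solution of (1) with $u(0)\le a$, where $a>0$, and let $C=\|\mathbf Y\|_F+2Na^3$. Then*

$$
u(t)\le\frac{1}{1/a-4Ct}\qquad\text{for }0\le t<\frac1{4Ca}.
$$

*Proof sketch (complete proof in Appendix B.1).* Every row of $\boldsymbol\Lambda$ has norm at most $C$. Hence $g_i/\sqrt2$ and $\mathbf V_{i:}$ both move at speed at most $4Cu^2$, and the bound follows by integration. ∎

Applying the lemma to each trajectory separately gives the main theorem.

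**Theorem 5.2 (Trajectory guarantee).** *Let $\epsilon_{\rm app}\in(0,1)$ and $D>0$, and let $\alpha_V>0$ satisfy (4). With $a=\sqrt L\,\alpha_V$ and $C=\|\mathbf Y\|_F+2Na^3$, define*

$$
T_\star=\frac1{4C}\left(\frac1a-\frac{2D^2\sqrt N}{\epsilon_{\rm app}}\right). \tag{6}
$$

*Then $T_\star>T_{\rm JK}\ge0$. Every reference trajectory (3) has its nonzero rows in $\mathcal S_K$ at all times, and so has rank at most $K$. If $0<T<T_\star$ and $|g_i|,|\tilde g_i|\le D$ on $[0,T]$ for all $i$, then*

$$
\|\mathbf X(t)-\tilde{\mathbf X}(t)\|_F<\epsilon_{\rm app}\qquad\text{for all }t\in[0,T]. \tag{7}
$$

*Proof sketch (complete proof in Appendix B.2).* By (1), a coordinate $\tilde g_i$ that starts at zero stays there. Before time $T_\star$, Lemma 5.1 keeps both $\|\mathbf X\|_F$ and $\|\tilde{\mathbf X}\|_F$ below $\epsilon_{\rm app}/2$. ∎

Theorem 5.2 contains the guarantee of Section 4. It also gives a positive horizon when (4) holds with equality, where $T_{\rm JK}=0$. The proof applies unchanged to any two initializations of size at most $a$, balanced or not, as long as $\tilde{\mathbf g}(0)$ is supported on $\mathcal S_K$.

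Corollary 5.7 of Jayalal and Kalyani (2025) follows by the triangle inequality: at any $t\le T$ at which $\tilde{\mathbf X}(t)$ is within $\epsilon_{\rm app}$ of a target, $\mathbf X(t)$ is within $2\epsilon_{\rm app}$ of it. Our proof shows that such a target must have norm below $3\epsilon_{\rm app}/2$. With either horizon, the theorem thus describes the phase before the flow leaves the origin, which explains why $\mathcal S_K$ can be arbitrary.

One may also choose the time first and the initialization afterwards. No bound $D$ then has to be assumed.

**Corollary 5.3 (Prescribed time).** *Let $T>0$ and $\epsilon_{\rm app}\in(0,1)$. Then (7) holds for every reference trajectory whenever*

$$
\frac1{\sqrt L\,\alpha_V}>\frac{2\sqrt N}{\epsilon_{\rm app}}+4T\big(\|\mathbf Y\|_F+1\big).
$$

*Proof sketch (complete proof in Appendix C.1).* Lemma 5.1 itself supplies the bound $D=1$. ∎

We next examine how much further the horizon can be extended.

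**Proposition 5.4 (Limits on the horizon).** *Fix $\epsilon_{\rm app}\in(0,1)$. There are instances of each of the following kinds, with $\mathbf A=\mathbf I$ and with all parameter norms bounded by $D=2$ for all time.*

1. *For any given $K\ge1$: whenever $\alpha_V$ satisfies (4) and $t$ is large enough, no matrix of rank at most $K$ is within $\epsilon_{\rm app}$ of $\mathbf X(t)$.*
2. *For a suitable $\mathcal S_K$, the bound (7) fails by time $T_\star+O(1)$ as $\alpha_V\to0$.*

*Proof sketch (complete proof in Appendix C.2).* The rows decouple when $\mathbf A=\mathbf I$. In the first instance, the flow fits a noisy observation of rank $K+1$. In the second, one row escapes at the rate allowed by Lemma 5.1. ∎

The first instance relies on noise. Without noise, the existence of a nearby curve of rank at most $K$ needs no restriction on time.

**Proposition 5.5 (Low rank at all times).** *Let $\mathbf Q\in\mathbb R^{L\times L}$ be the orthogonal projector onto the row space of $\mathbf X^\star$. Let $T>0$ be arbitrary, and suppose that $|g_i|\le D$ on $[0,T]$ for all $i$. Then $\mathbf X(t)\mathbf Q$ has rank at most $K$, and*

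$$
\|\mathbf X(t)-\mathbf X(t)\mathbf Q\|_F\le D^2\sqrt{NL\alpha_V^2+t\|\mathbf W\|_F^2}\qquad\text{for }t\in[0,T].
$$

*If $\mathbf W=\mathbf 0$ and (4) holds, the right side is less than $\epsilon_{\rm app}$.*

*Proof sketch (complete proof in Appendix C.3).* Completing a square shows that $\|\mathbf V(\mathbf I-\mathbf Q)\|_F^2$ grows at rate at most $\|\mathbf W\|_F^2$. ∎

This estimate remains valid after the flow has left the origin. Unlike $\tilde{\mathbf X}(t)$, however, the curve $\mathbf X(t)\mathbf Q$ need not be row-sparse or arise from a solution of (1).

## 6. Conclusion

The trajectory guarantee for IR-MMV follows from a growth bound on the largest parameter and the triangle inequality. Balancedness, the cross-term estimate and the conversion between parameter and signal distances are all unnecessary, and the admissible time increases when they are removed. For arbitrary data and reference supports, the leading term of the new horizon cannot be improved.

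## Impact Statement

This work is a mathematical analysis of an existing method and introduces no new algorithm or data.

## References

Bihari, I. A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7:81–94, 1956.

Cotter, S. F., Rao, B. D., Engan, K., and Kreutz-Delgado, K. Sparse solutions to linear inverse problems with multiple measurement vectors. *IEEE Transactions on Signal Processing*, 53(7):2477–2488, 2005.

Jayalal, L. and Kalyani, S. Tuning-free structured sparse recovery of multiple measurement vectors using implicit regularization. arXiv:2512.03393, 2025.

Kumar, A. and Haupt, J. Early directional convergence in deep homogeneous neural networks for small initializations. *Transactions on Machine Learning Research*, 2025. arXiv:2403.08121.

Li, J., Nguyen, T. V., Hegde, C., and Wong, R. K. W. Implicit regularization for group sparsity. In *ICLR*, 2023. arXiv:2301.12540.

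Li, Y., Ma, T., and Zhang, H. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. In *COLT*, 2018.

Razin, N., Maman, A., and Cohen, N. Implicit regularization in tensor factorization. In *ICML*, 2021. arXiv:2102.09972.

Vaškevičius, T., Kanade, V., and Rebeschini, P. Implicit regularization for optimal sparse recovery. In *NeurIPS*, 2019. arXiv:1909.05122.

## A. Gradient Flow Equations

The differentials

$$
\mathrm d\mathcal L=-2\sum_i\langle\boldsymbol\Lambda_{i:},\mathrm d\mathbf X_{i:}\rangle,\qquad \mathrm d\mathbf X_{i:}=2g_i\mathbf V_{i:}\,\mathrm dg_i+g_i^2\,\mathrm d\mathbf V_{i:}
$$

give (1). The vector field is polynomial, so local solutions exist and are unique. Writing $\boldsymbol\theta=(\mathbf g,\mathbf V)$ as one vector, we have $\dot{\mathcal L}=-\|\dot{\boldsymbol\theta}\|_2^2\le0$. Cauchy–Schwarz then gives $\|\boldsymbol\theta(t)-\boldsymbol\theta(0)\|_2^2\le t\,\mathcal L(\boldsymbol\theta(0))$, so solutions extend to all $t\ge0$.

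## B. Supporting Lemma and the Proof of Theorem 5.2

### B.1. Proof of Lemma 5.1

The columns of $\mathbf A$ have unit norm, the loss is nonincreasing, and $\|\mathbf X_{j:}(0)\|_2\le2a^3$ for every $j$. Since $\mathbf A\mathbf X=\sum_j\mathbf A_{:j}\mathbf X_{j:}$, it follows that

$$
\|\boldsymbol\Lambda_{i:}(t)\|_2\le\|\mathbf Y-\mathbf A\mathbf X(t)\|_F\le\|\mathbf Y-\mathbf A\mathbf X(0)\|_F\le\|\mathbf Y\|_F+2Na^3=C.
$$

Inserting this bound, $|g_i|\le\sqrt2\,u$ and $\|\mathbf V_{i:}\|_2\le u$ into (1) gives

$$
\frac{|\dot g_i|}{\sqrt2}\le4Cu^2,\qquad\|\dot{\mathbf V}_{i:}\|_2\le4Cu^2 .
$$

Integrating and taking the maximum, we obtain

$$
u(t)\le U(t):=a+4C\int_0^tu(s)^2\,\mathrm ds .
$$

As $u$ is continuous, the positive function $U$ is differentiable, and $\frac{\mathrm d}{\mathrm dt}(1/U)=-4Cu^2/U^2\ge-4C$. Hence $1/U(t)\ge1/a-4Ct$, which proves the lemma. ∎

### B.2. Proof of Theorem 5.2

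**The horizon.** Condition (4) says exactly that the bracket in (5) is nonnegative. The bracket in (6) is strictly larger, and its positive prefactor is at least as large. Thus $T_\star>T_{\rm JK}\ge0$.

**The rank.** By (1), $\tilde g_i$ solves a scalar linear equation $\dot{\tilde g}_i=c_i(t)\tilde g_i$ with $c_i$ continuous. For $i\notin\mathcal S_K$ it starts at zero, so it vanishes identically, and so does $\tilde{\mathbf X}_{i:}=\tilde g_i^2\tilde{\mathbf V}_{i:}$.

**The distance.** For $t\le T<T_\star$ we have $1/a-4Ct>2D^2\sqrt N/\epsilon_{\rm app}$. Each row of $\mathbf X(t)$ has norm at most $D^2u(t)$, so Lemma 5.1 gives

$$
\|\mathbf X(t)\|_F\le\frac{D^2\sqrt N}{1/a-4Ct}<\frac{\epsilon_{\rm app}}2 .
$$

The reference trajectory also starts with size at most $a$, so the same bound holds for $\tilde{\mathbf X}(t)$. The triangle inequality gives (7). ∎

## C. Proofs of the Complementary Results

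### C.1. Proof of Corollary 5.3

The hypothesis implies $a<1/(2\sqrt N)$, so $C<\|\mathbf Y\|_F+1$ and $1/a-4CT>2\sqrt N/\epsilon_{\rm app}$. By Lemma 5.1, both trajectories have size less than $\epsilon_{\rm app}/(2\sqrt N)<1/2$ on $[0,T]$. In particular, $|g_i|,|\tilde g_i|<1$. Every row of $\mathbf X$ and $\tilde{\mathbf X}$ therefore has norm less than $\epsilon_{\rm app}/(2\sqrt N)$, and (7) follows. ∎

### C.2. Proof of Proposition 5.4

These examples use the balancedness law of Li et al. (2023), which is immediate from (1):

$$
\frac{\mathrm d}{\mathrm dt}g_i^2=8g_i^2\langle\boldsymbol\Lambda_{i:},\mathbf V_{i:}\rangle=2\frac{\mathrm d}{\mathrm dt}\|\mathbf V_{i:}\|_2^2 .
$$

Under (2) or (3), we thus have $g_i^2=2\|\mathbf V_{i:}\|_2^2$ and $\|\mathbf X_{i:}\|_2=|g_i|^3/\sqrt2$ at all times.

**Part 1.** Take $M=N=L=K+1$ and $\mathbf A=\mathbf Y=\mathbf I$, with $\mathbf X^\star=\operatorname{diag}(1,\dots,1,0)$ and $\mathbf W=\mathbf I-\mathbf X^\star$. Row $i$ follows the gradient flow of its own loss $\ell_i=\|\mathbf I_{i:}-\mathbf X_{i:}\|_2^2$. Condition (4) with $D=2$ gives $a<1/N$, so

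$$
\ell_i(0)=1-\frac{4a^3}{\sqrt N}+4a^6<1 .
$$

Since $\ell_i$ is nonincreasing, $0<1-\sqrt{\ell_i(0)}\le\|\mathbf X_{i:}(t)\|_2\le2$. Hence $c\le|g_i(t)|\le\sqrt2$ for some $c>0$, and $\|\mathbf V_{i:}(t)\|_2\le1$. The same argument with $\rho^{1/3}$ in place of $a$ applies to the reference rows in $\mathcal S_K$, and the other reference parameters remain zero. So $D=2$ is valid for all time.

Moreover,

$$
\dot\ell_i\le-\|\dot{\mathbf V}_{i:}\|_2^2=-4g_i^4\ell_i\le-4c^4\ell_i,
$$

and therefore $\mathbf X(t)\to\mathbf I$. Any $\mathbf Z$ of rank at most $K$ has a unit vector in its kernel, so $\|\mathbf I-\mathbf Z\|_F\ge1$. For all large $t$ and all such $\mathbf Z$,

$$
\|\mathbf X(t)-\mathbf Z\|_F\ge1-\|\mathbf X(t)-\mathbf I\|_F>\epsilon_{\rm app}.
$$

**Part 2.** Take $M=N=2$, $L=K=1$, $\mathbf A=\mathbf I$, $\mathbf Y=\mathbf X^\star=(1,0)^\top$ and $\mathcal S_K=\{2\}$. Let $a<b:=(\epsilon_{\rm app}/2)^{1/3}$. Then $r=V_{11}$ satisfies $\dot r=4r^2(1-2r^3)$ and increases from $a$ towards $2^{-1/3}$. The entries $V_{21}$ and $\tilde V_{21}$ solve $\dot s=-8s^5$ and decrease towards zero. Again $D=2$ is valid for all time.

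The first row of $\tilde{\mathbf X}$ is zero, so the distance in (7) is at least $X_{11}=2r^3$. This reaches $\epsilon_{\rm app}$ at time

$$
\int_a^b\frac{\mathrm dr}{4r^2(1-2r^3)}=\int_a^b\left(\frac1{4r^2}+\frac r{2(1-2r^3)}\right)\mathrm dr\le\frac1{4a}+\frac1{4(1-\epsilon_{\rm app})}.
$$

Here $C=1+4a^3$, so (6) gives $T_\star=1/(4a)+O(1)$ as $a\to0$. The claim follows. ∎

### C.3. Proof of Proposition 5.5

The rank bound holds because $\operatorname{rank}\mathbf Q=\operatorname{rank}\mathbf X^\star\le K$. Put $\mathbf P=\mathbf I-\mathbf Q$, so that $\mathbf Y\mathbf P=\mathbf W\mathbf P$. By (1), $\dot{\mathbf V}=2\operatorname{diag}(\mathbf g)^2\mathbf A^\top(\mathbf Y-\mathbf A\mathbf X)$. Hence

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\|\mathbf V\mathbf P\|_F^2
&=4\langle\mathbf A\mathbf X\mathbf P,\ \mathbf W\mathbf P-\mathbf A\mathbf X\mathbf P\rangle\\
&=\|\mathbf W\mathbf P\|_F^2-\|\mathbf W\mathbf P-2\mathbf A\mathbf X\mathbf P\|_F^2\ \le\ \|\mathbf W\|_F^2 .
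\end{aligned}
$$

Integration gives $\|\mathbf V(t)\mathbf P\|_F^2\le NL\alpha_V^2+t\|\mathbf W\|_F^2$. The stated estimate follows from $\|\mathbf X\mathbf P\|_F\le D^2\|\mathbf V\mathbf P\|_F$. Finally, (4) implies $D^2\sqrt{NL}\,\alpha_V<\epsilon_{\rm app}$. ∎
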